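\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Ent}{\mathbf{Ent}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\title{An elementary proof of the entropy bound\\
associated with trimmed regions on $\R^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Using the probability integral transform and Tonelli's theorem, we give a
short proof of the Kulik--Tymoshkevych bound for the entropy of a
nonnegative function in terms of its averages outside a continuously
growing family of sets. The function need only be integrable. As a
consequence, for measures with a positive density on $\R$, we recover
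their weighted log-Sobolev inequality with a smaller weight.

\medskip
\noindent\textbf{Keywords:} Entropy, trimmed regions, probability integral
transform, log-Sobolev inequality, martingale

\noindent\textbf{MSC:} 60E15, 39B62, 26D15, 60G44
\end{abstract}

\section{Introduction}

For a probability measure $\mu$ on $\R^d$, the \emph{entropy} of a
nonnegative function $g\in L_1(\mu)$ is
\[
\Ent_\mu g=\int g\log g\,d\mu-\Bigl(\int g\,d\mu\Bigr)
\log\Bigl(\int g\,d\mu\Bigr)\in[0,\infty],
\]
where $0\log0=0$. An estimate of $\Ent_\mu f^2$ by the integral of a
quadratic form in $\nabla f$, with coefficients that may depend on the
point, is called a \emph{weighted log-Sobolev inequality}; see
\cite{Gross,Ledoux} for the classical case of constant coefficients.
Kulik and Tymoshkevych \cite{KT} approached such estimates through the
bound
\begin{equation}\label{main}
\Ent_\mu g\le\int_{\R^d}
\frac{(g(x)-G_{\tau(x)})^2}{G_{\tau(x)}}\,\mu(dx),
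\end{equation}
which is their main result \cite[Theorem~2]{KT}. Here $g\ge0$ is
square-integrable, $\{D_t\}$ is a family of closed sets growing from a
null set to $\R^d$ with no jumps in measure, $\tau(x)$ is the first time
at which $D_t$ contains $x$, and $G_t$ is the average of $g$ outside
$D_t$.

The proof in \cite{KT}, which is the only one we know of, has two stages.
A general martingale inequality is derived from the It\^o formula with
jumps. Then a filtration is built from $\{D_t\}$, and an integral against
the predictable quadratic variation of the martingale generated by $g$ is
computed by successive approximations. Our proof needs neither stage. It
rests on the observation that, when $\int g\,d\mu=1$,
\[
G_\tau=V/U,\qquad\text{where $U$ is uniform under $\mu$ and $V$ is uniform
under $g\mu$.}
\]
This gives $\int g\log G_\tau\,d\mu=\int(G_\tau-g)\,d\mu$ in a few lines.
It then remains to use $\log r\le r-1$, in the form
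\begin{equation}\label{psi}
\psi(a,b):=a\log\frac ab-a+b\le a\Bigl(\frac ab-1\Bigr)-a+b
=\frac{(a-b)^2}{b},\qquad a\ge0,\quad b>0.
\end{equation}

The closest relatives of this argument belong to survival analysis. For a
continuous distribution on $\R$ and half-lines $D_t$, the variance of $g$
equals $\int(g-G_\tau)^2\,d\mu$; see Ritov and Wellner \cite{RW} and Efron
and Johnstone \cite{EJ}. In that setting, the exchange of integrals used
below is the duality between the Hardy and Copson operators (cf.\
\cite{KW}). Our proof passes through the identity
$\Ent_\mu g=\int\psi(g,G_\tau)\,d\mu$. For lifetime distributions with
densities, this is the known hazard-rate formula for the Kullback--Leibler
information (cf.\ \cite{PS}), and Girsanov theory gives formulas of the
same type for jump processes (cf.\ \cite{Leonard,BC}). What we add is a
direct derivation for general trimmed regions, and the remark that
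\eqref{main} follows from it at once.

Section~\ref{s-main} contains the whole proof of \eqref{main}, for every
integrable $g\ge0$. For completeness, we also give short proofs of the
other two theorems of \cite{KT}: the martingale inequality in
Section~\ref{s-mart}, which is not used afterwards, and the
one-dimensional weighted log-Sobolev inequality in Section~\ref{s-lsi}.
The three theorems are numbered as in \cite{KT}.

\subsection{The martingale bound without the It\^o formula}\label{s-mart}

Consider a probability space with a complete right-continuous filtration
$\{\Ff_t,\,t\in[0,1]\}$, and write $\Ent$ for the entropy on this space.
The predictable quadratic variation $\la M\ra$ of a square-integrable
c\`adl\`ag martingale $M$ is nondecreasing, right-continuous and
integrable, and it satisfies
\begin{equation}\label{bracket}
\E\bigl[(M_t-M_s)^2\,\big|\,\Ff_s\bigr]
=\E\bigl[\la M\ra_t-\la M\ra_s\,\big|\,\Ff_s\bigr],\qquad s\le t.
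\end{equation}

\begin{thm}\label{t1}
If $\Ff_0$ is trivial and $M$ is a nonnegative square-integrable
c\`adl\`ag martingale, then, with $1/0=\infty$,
\[
\Ent M_1\le\E\int_{(0,1]}\frac{d\la M\ra_t}{M_{t-}}.
\]
\end{thm}

\begin{proof}
Put $N=M+\varepsilon$ with $\varepsilon>0$. For $s<t$, the variable
$(1+\log N_s)(N_t-N_s)$ is integrable and has mean zero. Hence, by
\eqref{psi} and \eqref{bracket},
\[
\E[N_t\log N_t]-\E[N_s\log N_s]=\E\,\psi(N_t,N_s)
\le\E\,\frac{\la M\ra_t-\la M\ra_s}{N_s}.
\]
Sum over the intervals $((k-1)/n,k/n]$, $1\le k\le n$. Since
$N_0=\E N_1$, we get
\[
\Ent(M_1+\varepsilon)\le
\E\int_{(0,1]}\frac{d\la M\ra_t}{N_{(\lceil nt\rceil-1)/n}}.
\]
The integrand is at most $1/\varepsilon$ and tends to
$1/N_{t-}\le1/M_{t-}$ as $n\to\infty$. Let $n\to\infty$ on the right and
then $\varepsilon\to0$ on the left, using dominated convergence each time.
\end{proof}

\section{Trimmed regions on $\R^d$ and a direct proof of the integral
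bound}\label{s-main}

Let $\mu$ be a Borel probability measure on $\R^d$. As in \cite{KT},
closed sets $D_t\subset\R^d$, $t\in[0,1]$, are called \emph{trimmed
regions} if
\begin{itemize}
\item[(i)] they increase with $t$;
\item[(ii)] $\mu(D_0)=0$, $D_1=\R^d$, and $\mu(D_t)<1$ whenever $t<1$;
\item[(iii)] $\mu\bigl(D_t\setminus\bigcup_{s<t}D_s\bigr)=0$ whenever
$t>0$, and $D_t=\bigcap_{s>t}D_s$ whenever $t<1$.
\end{itemize}
Put $\tau(x)=\inf\{t:x\in D_t\}$ and $Q_t=\R^d\setminus D_t$. By these
conditions $\{\tau\le t\}=D_t$, so $\tau$ is a Borel function with
\begin{equation}\label{tau}
Q_t=\{\tau>t\},\qquad \mu(\tau=t)=0,\qquad t\in[0,1].
\end{equation}
For a nonnegative $g\in L_1(\mu)$, set
\[
G_t=\frac1{\mu(Q_t)}\int_{Q_t}g\,d\mu,\qquad t<1.
\]
By \eqref{tau}, the function $G_\tau\colon x\mapsto G_{\tau(x)}$ is
defined $\mu$-a.e. We shall see that $g=0$ a.e.\ on $\{G_\tau=0\}$. On
this set, $\psi(g,G_\tau)$ and $(g-G_\tau)^2/G_\tau$ are read as zero.

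Recall the probability integral transform: if a real random variable $T$
has a continuous distribution function $F$, then $1-F(T)$ is uniform on
$(0,1)$.

\begin{thm}\label{t2}
Let $\{D_t\}$ satisfy \emph{(i)--(iii)}. Then every nonnegative
$g\in L_1(\mu)$ satisfies
\[
\Ent_\mu g\le\int_{\R^d}\frac{(g-G_\tau)^2}{G_\tau}\,d\mu.
\]
\end{thm}

\begin{proof}
The case $g=0$ a.e.\ is trivial, so by homogeneity we may assume that
$\nu=g\mu$ is a probability measure. We may also assume that
$G_\tau\in L_1(\mu)$: otherwise the right-hand side is infinite, its
integrand being at least $G_\tau-2g$. Put
\[
U(x)=\mu(Q_{\tau(x)}),\qquad V(x)=\nu(Q_{\tau(x)}),
\qquad\text{so that}\quad G_\tau=V/U.
\]
By \eqref{tau}, the distribution function of $\tau$ is continuous under
both $\mu$ and $\nu$. Hence $U$ is uniform on $(0,1)$ under $\mu$, and $V$
is uniform on $(0,1)$ under $\nu$.

The uniformity of $V$ shows that $\nu(G_\tau=0)=0$, as announced, and that
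\begin{equation}\label{V}
\int\log V\,d\nu=\int_0^1\log v\,dv=-1=-\int g\,d\mu.
\end{equation}
The uniformity of $U$ and the inclusions
$\{U>\mu(Q_t)\}\subset\{\tau<t\}\subset\{U\ge\mu(Q_t)\}$ show that
\[
\int_{\{\tau<t\}}\frac{d\mu}{U}=\int_{\mu(Q_t)}^1\frac{du}{u}
=-\log\mu(Q_t).
\]
Therefore, by Tonelli's theorem,
\begin{equation}\label{U}
\int G_\tau\,d\mu
=\iint\frac{\mathbf 1_{\{\tau(x)<\tau(y)\}}}{U(x)}\,\mu(dx)\,\nu(dy)
=-\int\log U\,d\nu.
\end{equation}
The integrals in \eqref{V} and \eqref{U} converge absolutely, and adding
the two identities gives $\int g\log G_\tau\,d\mu=\int(G_\tau-g)\,d\mu$.
Consequently, by \eqref{psi},
\begin{equation}\label{id}
\Ent_\mu g=\int g\log g\,d\mu
=\int\Bigl(g\log\frac g{G_\tau}-g+G_\tau\Bigr)d\mu
\le\int\frac{(g-G_\tau)^2}{G_\tau}\,d\mu,
\end{equation}
as required.
\end{proof}

Formula \eqref{U} does not require $G_\tau$ to be integrable. Since
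$\log U\in L_2(\mu)$, it shows that $G_\tau\in L_1(\mu)$ whenever
$g\in L_2(\mu)$. Thus the exact identity
$\Ent_\mu g=\int\psi(g,G_\tau)\,d\mu$ contained in \eqref{id} holds for
all the functions considered in \cite{KT}. It also makes cases of equality
easy to find.

\begin{ex}[Sharpness of the bound]
Let $g=\mathbf 1_{Q_s}$ with $0<\mu(Q_s)<1$; such an $s$ exists by
\eqref{tau}. Then $g=0$ on $D_s$, and $g=G_\tau=1$ a.e.\ on $Q_s$.
Inequality \eqref{psi} is an equality when $a=0$ or $a=b$, so both sides
in Theorem~\ref{t2} equal $-\mu(Q_s)\log\mu(Q_s)>0$. Hence, for every
family of trimmed regions, the constant $1$ in front of the integral is
optimal.
\end{ex}

\section{A consequence: the weighted log-Sobolev inequality on
$\R$}\label{s-lsi}

In \cite{KT}, Theorem~\ref{t2} is applied to symmetric functions, and
general functions are handled by symmetrization. We instead cut the line
at a median, as is customary in the approach through Hardy inequalities
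(cf.\ \cite{BG}). The next proposition deals with one half of the line.
Its first bound is Hardy's classical inequality. The second is a one-sided
form of \cite[Proposition~1]{KT}, and we obtain it by the same use of the
Cauchy--Schwarz inequality. Let $\lambda$ be the uniform distribution on
$(0,1)$, and let $\|\cdot\|$ be the norm of $L_2(\lambda)$.

\begin{prop}\label{p1}
Let $h$ be locally absolutely continuous on $(0,1]$, and suppose that
$w(u)=uh'(u)$ belongs to $L_2(\lambda)$. Then
\[
\|h-h(1)\|\le2\|w\|,\qquad
\Ent_\lambda h^2\le4\int_0^1w^2(u)\log\frac1u\,du.
\]
\end{prop}

\begin{proof}
By the Cauchy--Schwarz inequality,
\[
(h(u)-h(1))^2\le\int_u^1v^{-3/2}\,dv\int_u^1v^{-1/2}w^2(v)\,dv
\le2u^{-1/2}\int_u^1v^{-1/2}w^2(v)\,dv.
\]
Integration in $u$ gives the first bound. In particular, $g=h^2$ and $hw$
are $\lambda$-integrable.

The sets $D_t=[1-t,1]$, $t<1$, and $D_1=\R$ are trimmed regions for
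$\lambda$, with $G_{\tau(u)}=u^{-1}\int_0^uh^2(v)\,dv$. By Fubini's
theorem,
\[
g(u)-G_{\tau(u)}=\frac1u\int_0^u\!\int_s^ug'(v)\,dv\,ds
=\frac2u\int_0^uh(v)w(v)\,dv.
\]
The Cauchy--Schwarz inequality now yields
\[
\frac{(g(u)-G_{\tau(u)})^2}{G_{\tau(u)}}\le\frac4u\int_0^uw^2(v)\,dv.
\]
Integrate in $u$ and apply Theorem~\ref{t2}.
\end{proof}

To join the two halves, we use the two-point inequality of Gross
\cite{Gross}, which is also used in \cite{KT}: for $a,b\ge0$,
\begin{equation}\label{two}
J(a,b):=\frac{a^2\log a^2+b^2\log b^2}{2}
-\frac{a^2+b^2}{2}\log\frac{a^2+b^2}{2}\le\frac{(a-b)^2}{2}.
\end{equation}
The resulting theorem implies \cite[Theorem~3]{KT}, where the coefficient
of the logarithm is $8$ rather than~$4$.

\begin{thm}\label{t3}
Suppose that a probability measure $\mu$ on $\R$ has a positive density
$p$. Let $F$ be its distribution function and $\hat F=\min(F,1-F)$. Then
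every locally absolutely continuous $f$ satisfies
\[
\Ent_\mu f^2\le\int_\R\Bigl(\frac{\hat F}{p}\Bigr)^2
\Bigl(4\log\frac1{2\hat F}+8\Bigr)(f')^2\,d\mu,
\]
in the sense that if the right-hand side is finite, then $f\in L_2(\mu)$
and the inequality holds.
\end{thm}

\begin{proof}
Let $m$ be the median of $\mu$. For $u\in(0,1]$, put
\[
x_-(u)=F^{-1}(u/2),\qquad x_+(u)=F^{-1}(1-u/2),\qquad h_\pm=f\circ x_\pm.
\]
The maps $x_-$ and $x_+$ carry $\lambda$ to the restrictions of $2\mu$ to
$(-\infty,m)$ and $(m,\infty)$, respectively, and $2\hat F(x_\pm(u))=u$.
Writing $f'\,dx=(f'/p)\,d\mu$, we obtain
\[
h_\pm(u)=f(m)\pm\frac12\int_u^1\frac{f'}{p}\bigl(x_\pm(v)\bigr)\,dv.
\]
Thus $h_\pm$ are locally absolutely continuous, and the functions
$w_\pm(u)=uh_\pm'(u)$ equal $\mp(\hat Ff'/p)\circ x_\pm$ a.e. The
right-hand side in the theorem is therefore
\begin{equation}\label{rhs}
\sum_\pm\int_0^1w_\pm^2(u)\Bigl(2\log\frac1u+4\Bigr)du.
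\end{equation}
If it is finite, Proposition~\ref{p1} applies to $h_\pm$. Then
$f\in L_2(\mu)$, and the definition of entropy gives
\[
\Ent_\mu f^2=\frac12\sum_\pm\Ent_\lambda h_\pm^2
+J\bigl(\|h_-\|,\|h_+\|\bigr).
\]
By the second bound of Proposition~\ref{p1}, the first term is at most the
logarithmic part of \eqref{rhs}. For the last term, note that
$h_\pm(1)=f(m)$. By \eqref{two}, the triangle inequality and the first
bound of Proposition~\ref{p1},
\[
J\bigl(\|h_-\|,\|h_+\|\bigr)\le\frac12\|h_+-h_-\|^2
\le\sum_\pm\|h_\pm-f(m)\|^2\le4\sum_\pm\|w_\pm\|^2,
\]
which is the remaining part of \eqref{rhs}.
\end{proof}

\end{document}
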